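\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\rap}{\texttt{RAP}\xspace}
\newcommand{\laoacp}{\texttt{LA-OACP}\xspace}
\newcommand{\greedy}{\texttt{Greedy}\xspace}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Online Allocation with Replenishable Budgets:\\
The Exact Price of Robustness for Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned allocation policy can be made safe by requiring it to earn at least $\lambda F^\dagger-R$ on every input, where $F^\dagger$ is the utility of a trusted baseline. Yang, Li, Islam and Ren posed this problem for budgets that are replenished adversarially up to a cap, and left the best tradeoff with average utility open. We determine the tradeoff for concave Lipschitz utilities on any number of resources, in the worst case over baselines, input distributions and horizons. Let $D$ be the sum of the caps weighted by the Lipschitz constants. For $0<\lambda<1$ and $R\ge0$, the requirement costs exactly $Dr/\eta$ in average utility, where $\lambda=(1-e^{-\eta})/\eta$ and $r\in(0,1]$ solves $r-1-\ln r=\eta R/D$. A deterministic algorithm, \rap (Reservation at All Prices), meets the requirement and loses at most this amount to any black-box policy on every input. Randomization cannot improve the constant, even on average. We obtain exact prices for an infinite-dimensional family of nonlinear requirements as well. We also show that, for continuous $g\ge 0$ with $g(s)/\sqrt s$ eventually nondecreasing, the guarantee $F^\dagger-g(F^\dagger)-O(1)$ is available at bounded cost if and only if $\int^\infty s^{-1/2}e^{-g(s)^2/(2Ds)}\,ds$ converges. Without concavity and with $R=0$, a sure guarantee can have linear cost, while a guarantee in expectation costs at most $4D/(1-\lambda)$.
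\end{abstract}

\section{Introduction}

Batteries are recharged, advertising accounts are topped up, and warehouses are restocked. In each case an agent must decide how much to spend now without knowing what will be requested or delivered later, and supply that does not fit in storage is lost. Competitive algorithms protect such an agent on every input, but they are cautious. Machine-learned (ML) policies often earn more on typical inputs, but they can fail when the input distribution changes.

Yang, Li, Islam and Ren~\cite{YLIR} formulated this conflict as an optimization problem. Given a baseline $\pi^\dagger$ and a distribution over entire input sequences $y$, solve
\begin{equation}\label{eq:problem}
\max_\pi\ \E_y\big[F_T^\pi(y)\big]
\quad\text{s.t.}\quad
F_T^\pi(y)\ge\lambda F_T^{\pi^\dagger}(y)-R\quad\text{for every }y,
\end{equation}
where $F_T^\pi$ is the total utility of $\pi$ over $T$ rounds. Their algorithm \laoacp projects ML decisions onto a safe set. They bound its average utility and state that the best tradeoff is an open problem~\cite[Section~4.3.2]{YLIR}. Two gaps remain.

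$\bullet$ \emph{The known loss grows with the horizon.} Their bound on the loss relative to the best unconstrained policy scales with the cumulative distance between that policy and the baseline, which can be linear in $T$. At $R=0$, the actual loss of \laoacp can be linear for a suitable baseline, however its predictor is trained (Section~\ref{sec:design}).

$\bullet$ \emph{There is no converse.} Their analysis does not say how much average utility the constraint forces every policy to give up. General methods for switching between two policies~\cite{BB,DM} suggest the relevant orders of magnitude. They are randomized, however, and do not determine this quantity.

\textbf{Contributions.} We call the largest loss that the constraint can force, over baselines, distributions and horizons, its \emph{price of robustness}. Suppose the utilities are concave and $L_m$-Lipschitz in resource $m$, whose cap is $\bar B_m$. Put $D=\sum_m L_m\bar B_m$. For $0<\lambda<1$ and $R\ge0$, we prove that the price in \eqref{eq:problem} is exactly
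\begin{equation}\label{eq:formula}
\frac{Dr}{\eta},\qquad\text{where}\quad
\frac{1-e^{-\eta}}{\eta}=\lambda,\qquad
r-1-\ln r=\frac{\eta R}{D},\quad r\in(0,1]
\end{equation}
(\textbf{Theorem~\ref{thm:linear}}). The utilities may couple the resources arbitrarily, and the number of resources matters only through $D$. For example, guaranteeing $90\%$ of a baseline on every input, with no additive slack, never costs more than $4.67D$ over the whole life of the system.

The upper bound is attained on every input by a deterministic algorithm, \rap, which treats both policies as black boxes and does not need the horizon (\textbf{Theorem~\ref{thm:upper}}). The lower bound holds on average, against randomized policies, with linear utilities and a known periodic replenishment (\textbf{Theorem~\ref{thm:exact}}). Both are proved for a family of nonlinear requirements indexed by measures. The requirements in \eqref{eq:problem} correspond to point masses.

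At $\lambda=1$ the price is infinite for every $R$. We find how fast the slack must grow to make it finite. Under a monotonicity condition, the answer is an integral test whose threshold is about $\sqrt{DF^\dagger\ln F^\dagger}$ (\textbf{Theorem~\ref{thm:test}}). Finally, we show what changes without concavity (\textbf{Theorem~\ref{thm:nonconcave}}). Table~\ref{tab:compare} compares the guarantees.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
\textbf{Algorithm}&\textbf{Worst-case guarantee}&\textbf{Loss to ML policy}&\textbf{Deterministic}&\textbf{Exact converse}\\
\midrule
\laoacp~\cite{YLIR}&$\lambda F^\dagger-R$&linear in $T$ possible at $R=0$&yes&no\\
Switching~\cite{DM}&$F^\dagger-O(\sqrt{DT\log(DT)})$&$O(1)$&no&no\\
\rap, point mass&$\lambda F^\dagger-R$&$Dr/\eta$&yes&yes\\
\rap, $\int\eta\,d\nu\le1$&$\phi_\nu(F^\dagger)$, see \eqref{eq:phi}&$D|\nu|$&yes&yes\\
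\bottomrule
\end{tabular}
\caption{Guarantees for combining a baseline and an ML policy. The second row applies a two-expert bound with switching cost $D\ge1$ and per-round utilities in $[0,1]$. Only \rap assumes concavity.}
\label{tab:compare}
\end{table}

\section{Problem Formulation}

\textbf{Notations:} Inequalities and minima of vectors are taken coordinatewise. We write $[M]=\{1,\dots,M\}$ and $a^+=\max\{a,0\}$. The all-ones vector is $\one$, and $\E[X;A]$ is the expectation of $X$ times the indicator of $A$.

\subsection{Model}

We use the budget dynamics of~\cite{YLIR}. There are $M$ resources with caps $\bar B\in(0,\infty)^M$ and an initial budget $0\le B_1\le\bar B$. Decisions lie in $\mathcal X=\{x:0\le x\le\bar x\}$, where $\bar x\in(0,\infty)^M$. In round $t$ the agent sees a utility $f_t$ and a potential replenishment $\hat E_t\ge0$. It then chooses $x_t\in\mathcal X$ subject to
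\[
x_t\le A_t:=\min\{B_t+\hat E_t,\bar B\},\qquad B_{t+1}=A_t-x_t.
\]
An input is a sequence $y=(f_t,\hat E_t)_{t\le T}$. The utility earned in the first $t$ rounds is $F_t=\sum_{i\le t}f_i(x_i)$. For an online policy $\pi$, we write $F_T^\pi(y)$ for its total utility, averaged over its internal randomness if it has any.

\begin{assumption}[Lipschitz utility]\label{as:lip}
Each $f_t:\mathcal X\to[0,\infty)$ satisfies $f_t(0)=0$ and $|f_t(x)-f_t(x')|\le\sum_m L_m|x_m-x'_m|$, for known constants $L_m>0$.
\end{assumption}

\begin{assumption}[Concavity]\label{as:concave}
Each $f_t$ is concave.
\end{assumption}

A function that is $L$-Lipschitz in an $\ell_p$ norm satisfies the inequality in Assumption~\ref{as:lip} with $L_m=L$. Assumption~\ref{as:concave} is not made in~\cite{YLIR}. We impose both assumptions everywhere except in Section~\ref{sec:nonconcave}. The quantity $D=\sum_mL_m\bar B_m$ bounds the value of a full store.

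\subsection{Performance Metrics}

\begin{definition}[Robust policy]
A \emph{requirement} is a continuous function $\phi:[0,\infty)\to\mathbb R$ with $\phi(s)\le s$. Given a deterministic online baseline $\pi^\dagger$, a policy $\pi$ is \emph{$\phi$-robust} if $F_T^\pi(y)\ge\phi(F_T^{\pi^\dagger}(y))$ for every input $y$.
\end{definition}

\begin{definition}[Price of robustness]
We define
\[
\Price_T(\phi)=\sup_{\pi^\dagger}\ \sup_{\mathcal D}\Big\{
\sup_{\pi}\E_{y\sim\mathcal D}F_T^\pi(y)
-\sup_{\pi\ \phi\text{-robust}}\E_{y\sim\mathcal D}F_T^\pi(y)\Big\}
\]
and $\Price(\phi)=\sup_T\Price_T(\phi)$. Here $\mathcal D$ ranges over finitely supported distributions of inputs. Policies may be randomized and may know $T$, $\mathcal D$ and $\pi^\dagger$.
\end{definition}

For $\phi(s)=\lambda s-R$, the expression in braces is the amount by which the constraint lowers the value of \eqref{eq:problem}. Finite support only avoids questions of measurability, since our upper bounds hold input by input.

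\subsection{Application Examples}

\emph{Inference on renewable energy.} The study in~\cite{YLIR} uses one battery and the utility $c_t\ln(1+\min\{1,x/c_t\})$. Both assumptions hold with $L_1=1$, and $D$ is the battery capacity.

\emph{Advertising with top-ups.} Suppose an impression is split among advertisers with bids $v_{t,m}$, and advertiser $m$ pays at most $x_m$. The revenue is
\[
f_t(x)=\max\Big\{\sum_m v_{t,m}z_m:\ z\ge0,\ \one^\top z\le1,\ v_{t,m}z_m\le x_m\text{ for all }m\Big\}.
\]
It is concave with $L_m=1$, and it is not separable across resources.

\section{\rap: Reservation at All Prices}

\subsection{Algorithm Design}\label{sec:design}

\rap simulates the baseline $\pi^\dagger$ and an ML policy $\tilde\pi$, each on its own budget trajectory. Daggers and tildes mark their utilities, budgets and decisions.

For each $\eta>0$ put $\lambda_\eta=(1-e^{-\eta})/\eta$. This decreases continuously from $1$ to $0$ as $\eta$ grows. The parameter of \rap is a \emph{weight}: a nonzero finite Borel measure $\nu$ on a bounded interval $(0,\bar\eta]$, with total mass $|\nu|$. It defines the function
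\begin{equation}\label{eq:phi}
\phi_\nu(s)=\inf_{n\in\mathbb R}\Big\{n+D\int\big(e^{\eta(\lambda_\eta s-n)/D}-1\big)\,d\nu(\eta)\Big\}.
\end{equation}
The expression in braces is jointly convex in $(s,n)$ and tends to infinity as $|n|\to\infty$. Hence $\phi_\nu$ is finite and convex on $\mathbb R$, and so continuous. Taking $n=s$ gives $\phi_\nu(s)\le s$ for $s\ge0$. Thus $\phi_\nu$ is a requirement. For a point mass, differentiating in $n$ gives
\begin{equation}\label{eq:point}
\nu=\frac r\eta\,\delta_\eta
\quad\Longrightarrow\quad
\phi_\nu(s)=\lambda_\eta s-\frac D\eta\,(r-1-\ln r).
\end{equation}

\textbf{Key insight.} \laoacp keeps a reservation utility $\lambda L\sum_m(B_m^\dagger-B_m)^+$ against the possibility that the baseline later spends its extra stock. This can prevent the algorithm from ever leaving the baseline. Take one resource, $R=0$, $\hat E_t=\bar x\le\bar B$ and $f_t(x)=px$ with $0<p<\lambda L$, and let the baseline refuse this price. A first positive allocation would need $px\ge\lambda Lx$. So \laoacp earns nothing, although $p\bar xT$ is attainable.

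That reservation equals $\lambda\max_{\mu\in[0,L]^M}\mu^\top(B^\dagger-B)$. It therefore imposes one inequality for each vector $\mu$ of prices at which stock might be valued. We keep this form and maintain
\begin{equation}\label{eq:invariant}
F+\mu^\top B\ge\Phi(\mu)\quad\text{for all prices }\mu,
\end{equation}
where $\Phi$ records what we owe to \emph{both} policies. For a fixed $\mu$, maximizing $f_t(x)-\mu^\top x$ keeps up with both of them. The difficulty is that one decision must work for all $\mu$. If $\Phi$ is concave, the minimax theorem provides that decision. The obvious candidate, the larger of the two obligations, is convex. We make $\Phi$ concave by valuing the stock on which the policies disagree at nonlinear prices.

\textbf{The potential.} Rescale $x_m$ to $L_mx_m/D$ and $f_t$ to $f_t/D$. In these \emph{normalized units}, $L_m=1$, $\one^\top\bar B=D=1$, and prices lie in $[0,1]^M$. For $p\in[0,1]$ and scalars $b,c\ge0$, define
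\[
\alpha_\eta(p)=\frac{\ln(1+\eta p)}{\eta},\qquad
\beta_\eta(p)=-\frac{\ln(1-\eta\lambda_\eta p)}{\eta},
\]
\[
\omega_\eta(p;b,c)=pc+\alpha_\eta(p)(b-c)^+-\beta_\eta(p)(c-b)^+.
\]
A \emph{state} $\Sigma=(F^\dagger,b^\dagger,\tilde F,\tilde b)$ lists the accumulated utilities and current stocks of the two policies. Let
\[
\mathcal C_\Sigma=\{c:\min\{b^\dagger,\tilde b\}\le c\le\tilde b\}.
\]
A vector $c\in\mathcal C_\Sigma$ is the part of the ML stock valued at $\mu$. The rest is credited at the highest price, $1$. Set
\begin{align}
P_\Sigma(\mu,c)&=\tilde F+\one^\top(\tilde b-c)+\mu^\top c,\nonumber\\
Q_{\Sigma,\eta}(\mu,c)&=\lambda_\eta F^\dagger+\sum_m\omega_\eta(\mu_m;b_m^\dagger,c_m),\nonumber\\
\Phi_\Sigma(\mu)&=\inf_{c\in\mathcal C_\Sigma,\ n\ge P_\Sigma(\mu,c)}
\Big\{n+\int\big(e^{\eta(Q_{\Sigma,\eta}(\mu,c)-n)}-1\big)\,d\nu(\eta)\Big\}.\label{eq:potential}
\end{align}
The reservation needed with stock $z$ is
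\[
\Psi_\Sigma(z)=\max_{\mu\in[0,1]^M}\{\Phi_\Sigma(\mu)-\mu^\top z\}.
\]

\begin{algorithm}[ht]
\caption{Reservation at All Prices (\rap), in normalized units}
\begin{algorithmic}[1]
\REQUIRE Baseline $\pi^\dagger$, ML policy $\tilde\pi$, weight $\nu$
\FOR{$t=1,2,\dots$}
\STATE Observe $f_t$ and $\hat E_t$, and set $A_t=\min\{B_t+\hat E_t,\bar B\}$.
\STATE Simulate round $t$ of both policies to obtain $\Sigma_t=(F_t^\dagger,B_{t+1}^\dagger,\tilde F_t,\tilde B_{t+1})$.
\STATE Let $x_t$ be the Euclidean projection of $\tilde x_t$ onto
\[
\mathcal S_t=\{x\in\mathcal X:\ x\le A_t,\ F_{t-1}+f_t(x)\ge\Psi_{\Sigma_t}(A_t-x)\}.
\]
\STATE Set $B_{t+1}=A_t-x_t$ and $F_t=F_{t-1}+f_t(x_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The set $\mathcal S_t$ is compact and convex. Our analysis applies to any choice of $x_t\in\mathcal S_t$, so a second predictor trained through the projection, as in~\cite{YLIR}, may be used to select it.

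\subsection{Performance Analysis}

\subsubsection{Worst-Case Utility}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:lip} and~\ref{as:concave} hold, and let $\nu$ be any weight. For every input and all feasible decisions of the two policies, every set $\mathcal S_t$ is nonempty, and \rap satisfies
\[
F_t\ge\max\big\{\phi_\nu(F_t^\dagger),\ \tilde F_t-D|\nu|\big\}\qquad\text{for all }t.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses nothing about the two policies except their feasibility. In particular, if the advice happens to be an offline optimum, \rap is within $D|\nu|$ of that optimum.

\subsubsection{Average Utility}

Applying Theorem~\ref{thm:upper} to a nearly optimal unconstrained policy gives $\Price(\phi_\nu)\le D|\nu|$. One might expect a policy that knows the distribution, and is judged only on average, to lose less. In the worst case it does not. Let \greedy be the baseline $x_t=\min\{\bar x,A_t\}$, and let $K=\max_m\lceil\bar B_m/\bar x_m\rceil$ be the number of rounds needed to empty a full store.

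\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{as:lip} and~\ref{as:concave}, every weight with $\int\eta\,d\nu(\eta)\le1$ satisfies
\[
\Price(\phi_\nu)=\lim_{T\to\infty}\Price_T(\phi_\nu)=D|\nu|.
\]
This holds for all $M$, $L_m$, $\bar B$, $\bar x$ and $B_1$. The lower bound uses only the baseline \greedy, linear utilities, and a full replenishment every $2K$ rounds.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. After each replenishment, the hard input offers a small sure price and then, rarely, the highest price. The odds are nearly fair, so no policy gains appreciably in expectation over always waiting. A robust policy must nevertheless be ahead of the waiting policy whenever high prices are scarce. It must therefore be behind on the other inputs, and conditioning on those inputs gives the hard distribution.

Specializing to point masses gives the tradeoff for \eqref{eq:problem}.

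\begin{theorem}\label{thm:linear}
Let Assumptions~\ref{as:lip} and~\ref{as:concave} hold. Let $0<\lambda<1$ and $R\ge0$, and define $\eta$ and $r$ by \eqref{eq:formula}.
\begin{enumerate}
\item[(a)] The requirement $\phi(s)=\lambda s-R$ has price exactly $Dr/\eta$.
\item[(b)] An online algorithm can guarantee both $F_T\ge\lambda F_T^\dagger-R$ and $F_T\ge\tilde F_T-R'$, for all pairs of policies, inputs and horizons, if and only if $R'\ge Dr/\eta$. The threshold is the same for deterministic algorithms and for guarantees in expectation.
\item[(c)] The requirement $\phi(s)=s-R$ has infinite price.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu=(r/\eta)\delta_\eta$. Its first moment is $r\le1$, so (a) follows from \eqref{eq:point} and Theorem~\ref{thm:exact}. In (b), sufficiency is Theorem~\ref{thm:upper}. Conversely, such an algorithm bounds the price by $R'$, so necessity follows from (a). For (c), the requirement $s-R$ implies $\lambda s-R$ for every $\lambda<1$. As $\lambda\to1$, we have $\eta\to0$ and $r\to1$.
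\end{proof}

At $R=0$ the price is $D/\eta$. The inequalities $1-\eta/2\le\lambda_\eta\le2/(2+\eta)$ give
\begin{equation}\label{eq:sandwich}
\frac{\lambda D}{2(1-\lambda)}\le\frac D\eta\le\frac{D}{2(1-\lambda)}.
\end{equation}
For $\lambda=0.3$, $0.6$, $0.9$ and $0.99$, the price is about $0.31D$, $0.89D$, $4.66D$ and $49.7D$. Since $r\sim e^{-1-\eta R/D}$ as $R\to\infty$, additive slack reduces the price exponentially.

Two remarks describe the scope of these results. First, the upper bound holds for every $T$, while the lower bound approaches it as $T/K\to\infty$. The formula is therefore sharp for systems that can cycle their storage many times. If the caps grow in proportion to $T$ with $\bar x$ fixed, as in the competitive analysis of~\cite{YLIR}, the upper bound remains valid but is linear in $T$, and we do not claim it is tight. Second, the price is a worst case over baselines and distributions. A particular pair may cost less.

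\section{Extensions}

\subsection{Keeping the Full Competitive Ratio}

A factor $\lambda<1$ gives up part of the baseline's competitive ratio. Theorem~\ref{thm:linear}(c) shows that constant slack cannot avoid this at bounded cost. The next theorem identifies how much slack is enough.

\begin{theorem}\label{thm:test}
Let Assumptions~\ref{as:lip} and~\ref{as:concave} hold. Let $g:[0,\infty)\to[0,\infty)$ be continuous, with $g(s)/\sqrt s$ nondecreasing for large $s$, and put
\[
I(g)=\int_1^\infty\frac1{\sqrt s}\exp\Big(-\frac{g(s)^2}{2Ds}\Big)\,ds.
\]
\begin{enumerate}
\item[(a)] If $I(g)<\infty$, then for every $\varepsilon>0$ there are $R\ge0$ and a weight $\nu$ for which \rap guarantees, on every input and for all $t$,
\[
F_t\ge\max\{F_t^\dagger-g(F_t^\dagger)-R,\ \tilde F_t-\varepsilon D\}.
\]
\item[(b)] If $I(g)=\infty$, then $\phi(s)=s-g(s)-R$ has infinite price for every $R\ge0$.
\end{enumerate}
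\end{theorem}

The proof is in Appendix~\ref{app:test}. If $g(s)=\sqrt{Ds(\ln s+c\ln\ln s)}$ for large $s$, then (a) applies when $c>2$ and (b) applies when $c\le2$.

Applying (a) in normalized units gives a constant $R_\varepsilon$, depending only on $\varepsilon$, such that \rap loses at most $\varepsilon D$ to the ML policy and satisfies
\[
F_T\ge F_T^\dagger-\sqrt{2DF_T^\dagger\ln(2+F_T^\dagger/D)}-R_\varepsilon D.
\]
If per-round utilities are bounded and $D=o(T)$, the subtracted terms are $o(T)$. \rap then has the full asymptotic competitive ratio of the baseline. Competitive baselines exist even with fixed caps. For example, if $\bar x\le\bar B$ and $\hat E_t\ge a\bar x$ in every round, with $0<a\le1$, then allocating $a$ times a maximizer of $f_t$ is feasible and $a$-competitive by concavity.

\subsection{Non-Concave Utilities}\label{sec:nonconcave}

Without concavity, it matters whether the requirement must hold surely or only in expectation.

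\begin{theorem}\label{thm:nonconcave}
Suppose only Assumption~\ref{as:lip} holds, and let $0<\lambda<1$.
\begin{enumerate}
\item[(a)] Let $M=L_1=\bar B=\bar x=1$, let $T$ be even, and use the baseline \greedy. There is an input on which some online policy earns $T/2$, while every policy that guarantees $F_T\ge\lambda F_T^\dagger$ with probability one on all inputs earns at most $1/2$.
\item[(b)] For all model parameters and any two deterministic policies, a randomized online algorithm satisfies, on every fixed input,
\[
\E F_T\ge\max\{\lambda F_T^\dagger,\ \tilde F_T-4D/(1-\lambda)\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nonconcave}. Part (b) adapts the switching technique of~\cite{BB,DM}. The lower bound in \eqref{eq:sandwich} still applies to this larger class of inputs, so (b) is optimal within a factor $8/\lambda$. We do not determine the exact constant in this case.

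\section{Related Works}

Balseiro, Lu and Mirrokni~\cite{BLM} analyze dual mirror descent for fixed budgets, and \cite{YLIR} extends its adversarial guarantee to capped replenishment. Later work gives competitive guarantees under exogenous restocking~\cite{KLU,FNS} and under actions that restore budget~\cite{CSM}. Such guarantees concern the choice of a baseline, whereas we study the cost of keeping up with one.

For fixed budgets, tradeoffs between consistency and robustness have been studied since Mahdian, Nazerzadeh and Saberi~\cite{MNS}. Exact multiplicative frontiers are known for online conversion~\cite{Sun} and two-stage matching~\cite{JM}; see~\cite{LMP} for several stages. Christianson, Handina and Wierman~\cite{CHW} showed that convexity can be used to outperform switching when chasing convex functions with black-box advice.

Blum and Burch~\cite{BB} combine online algorithms with bounded switching cost, losing a factor close to one and an additive constant. Bounded regret to one distinguished expert appears in~\cite{EKMW,KP}, and Daniely and Mansour~\cite{DM} obtain it with switching costs. Thus bounded loss together with slack of order $\sqrt{T\log T}$ was already available in expectation. Koolen~\cite{Koolen} finds the exact two-expert regret frontier in a game without resources. Our contributions are the exact price under capped budget dynamics, its deterministic attainment for coupled resources, the average-case converse, and the integral test.

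Closest in technique is the work of Braverman, Liu, Mao, Schneider and Xue~\cite{BLMSX}. They choose allocations through a minimax problem over expert mixtures and resource prices, and obtain horizon-independent regret against experts that stay near a spending schedule. Their learner has a total budget. Ours has the same storage cap as its comparators, and in that setting Theorem~\ref{thm:linear}(c) rules out bounded regret to both. Asgari and Neely~\cite{AN} find minimax regret rates for storage control when the cap never binds.

Searching for a potential with a suitable concavity is the idea of the Burkholder method in online learning~\cite{FRS}. Mixtures of exponential martingales and their boundary crossings go back to Robbins and Siegmund~\cite{RS}. Theorem~\ref{thm:test} is modeled on the Kolmogorov--Erd\H{o}s test~\cite{Erdos}. Its threshold is $\sqrt{s\ln s}$, rather than $\sqrt{2s\ln\ln s}$, because each crossing is weighted by the size of the resulting deficit.

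\section{Conclusion}

For concave Lipschitz utilities, we have determined the largest average loss that the constraint in \eqref{eq:problem} can cause. For $\lambda<1$ it is bounded independently of the horizon. Coupled utilities and adversarial replenishment make it no larger than it is for one resource with linear utilities and periodic refills. A deterministic projection algorithm attains the bound on every input. The exact price for a bounded number of storage cycles, and the exact price in expectation for non-concave utilities, remain open.

\appendix
\section*{Appendix}
All proofs use normalized units: $L_m=1$ and $\one^\top\bar B=D=1$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:marks}
For $\eta>0$ and $p\in[0,1]$, the function $\omega=\omega_\eta$ has the following properties.
\begin{enumerate}
\item[(a)] $\omega(p;b,c)$ is nondecreasing in $c$, and $\omega(p;b,c)-\lambda_\eta pb$ is nondecreasing in $b$.
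\item[(b)] $\omega(p;b+h,c+h)=\omega(p;b,c)+ph$ for $h\ge0$. Also $\omega(p;b,b)=pb$ and $\omega(0;b,c)=0$.
\item[(c)] If $c\le b$, then $\omega(p;b,c)$ is nondecreasing in $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\alpha_\eta$ is concave, with $\alpha_\eta(0)=0$ and $\alpha_\eta'(0)=1$. Integrating $1/(1+u)\ge e^{-u}$ over $[0,\eta]$ gives $\alpha_\eta(1)\ge\lambda_\eta$. The function $\beta_\eta$ is convex, with $\beta_\eta(0)=0$, $\beta_\eta'(0)=\lambda_\eta$ and $\beta_\eta(1)=1$. Hence both $\alpha_\eta(p)$ and $\beta_\eta(p)$ lie in $[\lambda_\eta p,p]$.

The slopes of $\omega$ in $b$ are $\alpha_\eta(p)$ and $\beta_\eta(p)$. Its slopes in $c$ are $p-\alpha_\eta(p)$ and $p-\beta_\eta(p)$. This proves (a). Parts (b) and (c) follow from the definition, since $\alpha_\eta$ is increasing.
\end{proof}

For $J\subseteq[M]$, let $\mu^{J,0}$ and $\mu^{J,1}$ be $\mu$ with the coordinates in $J$ replaced by $0$ and $1$, respectively. For a utility $f$, let $f^*(\mu)=\max_{x\in\mathcal X}\{f(x)-\mu^\top x\}$. Since $f(0)=0$, we have $f^*\ge0$.

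\begin{lemma}\label{lem:potential}
Let $\Sigma=(F^\dagger,b^\dagger,\tilde F,\tilde b)$ with $0\le b^\dagger,\tilde b\le\bar B$.
\begin{enumerate}
\item[(i)] $\Phi_\Sigma$ is finite, continuous and concave on $[0,1]^M$.
\item[(ii)] $\Phi_\Sigma(0)\ge\max\{\phi_\nu(F^\dagger),\tilde F-|\nu|\}$.
\item[(iii)] $\Phi_\Sigma(\mu)\le\Phi_\Sigma(\mu^{J,0})+\sum_{m\in J}\mu_m\bar B_m$.
\item[(iv)] $\Phi_\Sigma(\mu)\le\Phi_\Sigma(\mu^{J,1})$.
\item[(v)] If $\Sigma'$ results from a capped replenishment $\hat E$, then $\Phi_{\Sigma'}(\mu)\le\Phi_\Sigma(\mu)+\mu^\top\hat E$.
\item[(vi)] If $\Sigma'$ results from feasible allocations $x^\dagger,\tilde x$ under a utility $f$, then $\Phi_{\Sigma'}(\mu)\le\Phi_\Sigma(\mu)+f^*(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the following comparison. Suppose that for each $c\in\mathcal C_\Sigma$ there is $c'\in\mathcal C_{\Sigma'}$ such that
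\begin{equation}\label{eq:compare}
P_{\Sigma'}(\mu',c')\le P_\Sigma(\mu,c)+\theta,\qquad
Q_{\Sigma',\eta}(\mu',c')\le Q_{\Sigma,\eta}(\mu,c)+\theta\quad\text{for all }\eta.
\end{equation}
Replacing $(c,n)$ by $(c',n+\theta)$ in \eqref{eq:potential} then gives $\Phi_{\Sigma'}(\mu')\le\Phi_\Sigma(\mu)+\theta$.

(i) The objective in \eqref{eq:potential} is finite and at least $\tilde F-|\nu|$. Since $0\le\alpha_\eta'\le1$ and $0\le\beta_\eta'\le e^{\bar\eta}$, the functions $P_\Sigma$ and $Q_{\Sigma,\eta}$ are Lipschitz in $\mu$, uniformly in $c$ and $\eta$. By the comparison, so is $\Phi_\Sigma$.

For concavity, write $n=P_\Sigma(\mu,c)+a$ with $a\ge0$. The range of $(c,a)$ does not depend on $\mu$. For fixed $(c,a)$, the term $n$ is affine in $\mu$. The terms $\mu^\top c$ cancel in the exponent, so
\[
e^{\eta(Q_{\Sigma,\eta}(\mu,c)-n)}
=C\prod_m(1+\eta\mu_m)^{(b_m^\dagger-c_m)^+}(1-\eta\lambda_\eta\mu_m)^{(c_m-b_m^\dagger)^+},
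\]
where $C>0$ does not depend on $\mu$. Every base is positive and affine in $\mu$. The exponents are nonnegative and sum to $\sum_m|b_m^\dagger-c_m|\le\one^\top\bar B=1$. The product is thus a weighted geometric mean of positive affine functions and the constant $1$, so it is concave. Integrals and infima preserve concavity.

(ii) We have $Q_{\Sigma,\eta}(0,c)=\lambda_\eta F^\dagger$. Dropping the constraint on $n$ gives the first bound. The second was noted in (i).

(iii) Keep $c$ unchanged. Raising coordinate $m$ from $0$ to $\mu_m$ increases $P_\Sigma$ by $\mu_mc_m\le\mu_m\bar B_m$. By Lemma~\ref{lem:marks}(a,b), it increases $Q_{\Sigma,\eta}$ by
\[
\omega_\eta(\mu_m;b_m^\dagger,c_m)\le\omega_\eta(\mu_m;\bar B_m,\bar B_m)=\mu_m\bar B_m.
\]

(iv) Given $c$, set $c'_m=\min\{b_m^\dagger,\tilde b_m\}$ for $m\in J$ and $c'_m=c_m$ otherwise. For $m\in J$, the contribution to $P_\Sigma(\mu,c')$ is at most $\tilde b_m$, which is the contribution to $P_\Sigma(\mu^{J,1},c)$. By Lemma~\ref{lem:marks}(c) and then (a),
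\[
\omega_\eta(\mu_m;b_m^\dagger,c'_m)\le\omega_\eta(1;b_m^\dagger,c'_m)\le\omega_\eta(1;b_m^\dagger,c_m).
\]
The comparison applies with $\theta=0$.

(v) Let $U(b)=\min\{b+\hat E,\bar B\}$ and $c'=U(c)$. The map $U$ is coordinatewise nondecreasing, so $c'\in\mathcal C_{\Sigma'}$. We have $U(\tilde b)-U(c)\le\tilde b-c$ and $U(c)\le c+\hat E$. This gives the first inequality in \eqref{eq:compare} with $\theta=\mu^\top\hat E$. The second follows from
\[
\omega_\eta\big(\mu_m;U(b^\dagger)_m,U(c)_m\big)
\le\omega_\eta(\mu_m;b_m^\dagger+\hat E_m,c_m+\hat E_m)
=\omega_\eta(\mu_m;b_m^\dagger,c_m)+\mu_m\hat E_m.
\]

(vi) Let $c'=\min\{c,\tilde b-\tilde x\}$ and $v=c-c'$. Then
\[
\min\{b^\dagger-x^\dagger,\tilde b-\tilde x\}\le c'\le\tilde b-\tilde x,
\]
so $c'\in\mathcal C_{\Sigma'}$. Since $c\le\tilde b$, we have $0\le v\le\tilde x$, and hence $v\in\mathcal X$. By Assumption~\ref{as:lip}, the change in $P$ is
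\[
f(\tilde x)-\one^\top(\tilde x-v)-\mu^\top v\le f(v)-\mu^\top v\le f^*(\mu).
\]
By Lemma~\ref{lem:marks}(a) and $c'\le c$, the change in $Q_\eta$ is at most
\[
\lambda_\eta\big(f(x^\dagger)-\mu^\top x^\dagger\big)\le\lambda_\eta f^*(\mu)\le f^*(\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that
\begin{equation}\label{eq:induction}
F_t+\mu^\top B_{t+1}\ge\Phi_{\Sigma_t}(\mu)\qquad\text{for all }\mu\in[0,1]^M.
\end{equation}
Taking $\mu=0$ and using Lemma~\ref{lem:potential}(ii) then gives the utility bounds.

Initially $\Sigma_0=(0,B_1,0,B_1)$. With $c=B_1$, both $P$ and every $Q_\eta$ equal $\mu^\top B_1$. Choosing this value for $n$ proves \eqref{eq:induction} for $t=0$. Now assume it for $t-1$.

\emph{Replenishment.} Let $\Sigma'$ be the state just after the replenishment in round $t$. Let $J$ be the set of resources for which \rap's own store overflows. By Lemma~\ref{lem:potential}(iii,v) and the induction hypothesis,
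\begin{align}
\Phi_{\Sigma'}(\mu)
&\le\Phi_{\Sigma_{t-1}}(\mu^{J,0})+(\mu^{J,0})^\top\hat E_t+\sum_{m\in J}\mu_m\bar B_m\nonumber\\
&\le F_{t-1}+(\mu^{J,0})^\top(B_t+\hat E_t)+\sum_{m\in J}\mu_m\bar B_m
=F_{t-1}+\mu^\top A_t.\label{eq:refill}
\end{align}

\emph{Allocation.} On $\mathcal X\times[0,1]^M$, define
\[
G(x,\mu)=F_{t-1}+f_t(x)+\mu^\top(A_t-x)-\Phi_{\Sigma_t}(\mu).
\]
By \eqref{eq:refill} and Lemma~\ref{lem:potential}(vi), $\max_xG(x,\mu)\ge0$ for every $\mu$. The function $G$ is continuous, concave in $x$ and convex in $\mu$, and both domains are compact and convex. The minimax theorem therefore gives $x\in\mathcal X$ with $G(x,\mu)\ge0$ for all $\mu$.

\emph{Feasibility.} This $x$ may exceed the available budget. Put $x'=\min\{x,A_t\}$, and now let $J=\{m:x_m>A_{t,m}\}$. By Lemma~\ref{lem:potential}(iv), the inequality $G(x,\mu^{J,1})\ge0$, and Assumption~\ref{as:lip},
\begin{align*}
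\Phi_{\Sigma_t}(\mu)\le\Phi_{\Sigma_t}(\mu^{J,1})
&\le F_{t-1}+f_t(x)-\one^\top(x-x')+\mu^\top(A_t-x')\\
&\le F_{t-1}+f_t(x')+\mu^\top(A_t-x').
\end{align*}
Thus $x'\in\mathcal S_t$. By the definition of $\mathcal S_t$, any choice from it gives \eqref{eq:induction} for round $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $(N_s)_{s\ge0}$ be a Poisson process of rate one under $\PP$, with natural filtration $(\mathcal F_s)$.

\begin{lemma}\label{lem:lower}
Let $\phi$ be a requirement, $\tau$ a stopping time, and $S>0$ a number with $\PP(\tau>S)>0$. Then
\[
\liminf_{T\to\infty}\Price_T(\phi)\ge
\frac{\E[\phi(\tau)-N_\tau;\ \tau\le S]}{\PP(\tau>S)}.
\]
\end{lemma}

\begin{proof}
Fix an integer $n>S$, put $\delta=S/n$, and let $T\ge2Kn$. Split the rounds into cycles of length $2K$. The first round of each cycle has $\hat E_t=\bar B$, and the others have $\hat E_t=0$.

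Let $\sigma=\min\{\lceil\tau/\delta\rceil,n\}$. In each cycle $i\le\sigma$, the first $K$ rounds have utility $\delta\one^\top x$. The last $K$ rounds have utility $\one^\top x$ if $N$ jumps in $((i-1)\delta,i\delta]$, and utility zero otherwise. All utilities after cycle $\sigma$ are zero. This defines a random input $y$ with finite support.

The baseline \greedy empties its store in the first half of every cycle, so it earns $\sigma\delta$. Let $\tilde\pi$ allocate as much as possible when the utility is $\one^\top x$, and nothing otherwise. Its utility $\tilde F$ counts the cycles $i\le\sigma$ that contain a jump. Hence $\tilde F\le N_{\sigma\delta}$.

Let $\pi$ be any $\phi$-robust policy and write $F=F_T^\pi(y)$. For $i\le n$, the event $\{\sigma\ge i\}=\{\tau>(i-1)\delta\}$ belongs to $\mathcal F_{(i-1)\delta}$. Condition on that $\sigma$-field and on the policy's random seed. On this event, the total amount $v\in[0,1]$ allocated in the first half of cycle $i$ is determined. A jump occurs independently with probability $1-e^{-\delta}$. The policy's expected utility in the cycle is therefore at most
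\[
\delta v+(1-e^{-\delta})(1-v)\le\delta.
\]
The expected utility of $\tilde\pi$ in that cycle is $1-e^{-\delta}\ge\delta-\delta^2/2$. Summing over cycles gives $\E[\tilde F-F]\ge-S\delta/2$.

Robustness gives $F-\tilde F\ge\phi(\sigma\delta)-N_{\sigma\delta}$. Consequently,
\begin{align*}
\E[\tilde F-F;\ \tau>S]
&=\E[\tilde F-F]+\E[F-\tilde F;\ \tau\le S]\\
&\ge\E[\phi(\sigma\delta)-N_{\sigma\delta};\ \tau\le S]-S\delta/2.
\end{align*}
Take $\mathcal D$ to be the law of $y$ given $\tau>S$. It does not depend on $\pi$. The last expression, divided by $\PP(\tau>S)$, is thus a lower bound on $\Price_T(\phi)$ for all $T\ge2Kn$.

On $\{\tau\le S\}$ we have $\tau\le\sigma\delta\le\min\{\tau+\delta,S\}$. Let $n\to\infty$. Continuity of $\phi$, right-continuity of $N$, and domination by $\max_{[0,S]}|\phi|+N_S$ give the claim.
\end{proof}

Let $\PP_\eta$ be the law under which $N$ has rate $e^{-\eta}$. Its density with respect to $\PP$ on $\mathcal F_s$ is the martingale
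\[
Z_s^\eta=e^{\eta(\lambda_\eta s-N_s)}.
\]
By optional sampling, for a stopping time $\tau$ and a bounded interval $J$,
\begin{equation}\label{eq:tilt}
\E[Z_\tau^\eta;\ \tau\in J]=\PP_\eta(\tau\in J).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:upper} applies to every realization of an unconstrained policy. It gives $\Price_T(\phi_\nu)\le|\nu|$ for all $T$.

For the lower bound, define the positive martingales
\[
U_s=\int Z_s^\eta\,d\nu(\eta),\qquad V_s=\int\eta Z_s^\eta\,d\nu(\eta).
\]
Fix $w>1$ and let $\tau=\inf\{s:V_s\ge w\}$. We have $V_0\le1$, and $V$ is right-continuous with only downward jumps. Hence $V_\tau=w$ whenever $\tau<\infty$. The maximal inequality gives
\[
q:=\PP(\tau=\infty)\ge1-1/w.
\]

Let $\eta>0$ be in the support of $\nu$. Under $\PP_\eta$, we have $N_s/s\to e^{-\eta}<\lambda_\eta$ almost surely. Thus $Z_s^{\eta'}\to\infty$ for all $\eta'$ in a neighborhood of $\eta$. That neighborhood has positive $\nu$-measure, so $V_s\to\infty$ by Fatou's lemma, and $\PP_\eta(\tau<\infty)=1$. By \eqref{eq:tilt} and monotone convergence,
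\begin{equation}\label{eq:mass}
\lim_{S\to\infty}\E[U_\tau;\ \tau\le S]=|\nu|.
\end{equation}

On $\{\tau<\infty\}$, the probability measure $Z_\tau^\eta\,d\nu(\eta)/U_\tau$ has mean $w/U_\tau$. Substitute $n=N_\tau+a$ in \eqref{eq:phi} and apply Jensen's inequality:
\begin{align*}
\phi_\nu(\tau)-N_\tau+|\nu|
&=\inf_{a\in\mathbb R}\Big\{a+\int e^{-\eta a}Z_\tau^\eta\,d\nu(\eta)\Big\}\\
&\ge\inf_{a\in\mathbb R}\big\{a+U_\tau e^{-aw/U_\tau}\big\}
=U_\tau\,\frac{1+\ln w}{w}.
\end{align*}
Insert this in Lemma~\ref{lem:lower} and let $S\to\infty$. Using \eqref{eq:mass} and $wq\ge w-1$, we obtain
\[
\liminf_{T\to\infty}\Price_T(\phi_\nu)
\ge\frac{|\nu|}{q}\Big(\frac{1+\ln w}{w}-(1-q)\Big)
=|\nu|\Big(1-\frac{w-1-\ln w}{wq}\Big)
\ge|\nu|\,\frac{\ln w}{w-1}.
\]
Letting $w\downarrow1$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

Normalization replaces $g(s)$ by $g(Ds)/D$ and preserves convergence of the integral. Put $\gamma(s)=g(s)/\sqrt s$ and $\psi(\eta)=\eta-1+e^{-\eta}$. We will use
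\begin{equation}\label{eq:psi}
\eta(\lambda_\eta s-n)=\eta(s-n)-\psi(\eta)s,\qquad
\frac{\eta^2}{2}-\frac{\eta^3}{6}\le\psi(\eta)\le\frac{\eta^2}{2}.
\end{equation}

\begin{proof}[Proof of part (a)]
For large $s$, replace $\gamma(s)$ by $\min\{\gamma(s),\sqrt{2\ln s}\}$ and change $g$ accordingly. This strengthens the desired guarantee and preserves monotonicity and convergence. Since
\[
\tfrac12\sqrt s\,e^{-\gamma(s)^2/2}\le\int_{s/2}^su^{-1/2}e^{-\gamma(u)^2/2}\,du\longrightarrow0,
\]
we have $\ln s\le\gamma(s)^2\le2\ln s$ for large $s$.

Let $\nu$ be the image of the measure $4u^{-1/2}e^{-\gamma(u)^2/2}\,du$ on $[u_0,\infty)$ under the map $u\mapsto\eta(u)=\gamma(u)/\sqrt u$. For large $u_0$, this is a weight with $|\nu|\le\varepsilon$.

Let $s$ be large, put $\Gamma=\sqrt{2\ln s}$, and consider $u\in[s(1-1/\Gamma),s]$. Then $\Gamma/2\le\gamma(u)\le\Gamma$ and $0\le\sqrt{s/u}-1\le1/\Gamma$. Since $g(s)\ge\gamma(u)\sqrt s$, \eqref{eq:psi} gives
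\[
\eta(u)g(s)-\psi(\eta(u))s-\frac{\gamma(u)^2}{2}
\ge-\frac{\gamma(u)^2}{2}\big(\sqrt{s/u}-1\big)^2\ge-\frac12.
\]
Also $\eta(u)u^{-1/2}\ge\Gamma/(2s)$. Put $n_0=s-g(s)$. Restricting to this interval of $u$ yields
\[
\int\eta\,e^{\eta(\lambda_\eta s-n_0)}\,d\nu(\eta)
\ge4\cdot\frac s\Gamma\cdot\frac{\Gamma}{2s}\cdot e^{-1/2}>1.
\]
For $n<n_0$, the inequality $e^{\eta(n_0-n)}\ge\eta(n_0-n)$ now shows that
\[
n+\int e^{\eta(\lambda_\eta s-n)}\,d\nu(\eta)\ge n_0.
\]
The same bound is immediate for $n\ge n_0$. Hence $\phi_\nu(s)\ge s-g(s)-|\nu|$ for all large $s$. Since $\phi_\nu$ is continuous, some $R$ gives $\phi_\nu(s)\ge s-g(s)-R$ for all $s\ge0$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of part (b)]
We construct a stopping time that makes the bound in Lemma~\ref{lem:lower} diverge.

\emph{The stopping time.} Let $s_k=512^k$. By monotonicity, $I(g)=\infty$ implies $\sum_k\sqrt{s_k}\,e^{-\gamma(s_k)^2/2}=\infty$. Put
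\[
\gamma_k=\max\{\gamma(s_k),\sqrt{\ln s_k}\},\qquad
\mathcal K=\{k\ge k_0:\gamma_k\le2\sqrt{\ln s_k}\},
\]
where $k_0$ is a sufficiently large constant. Replacing $\gamma(s_k)$ by $\gamma_k$ truncates each term at $1$, which preserves divergence. The terms outside $\mathcal K$ are summable. Therefore
\begin{equation}\label{eq:diverge}
\sum_{k\in\mathcal K}\sqrt{s_k}\,e^{-\gamma_k^2/2}=\infty.
\end{equation}
Let $X_s=s-N_s$, $a_k=\gamma_k+1/\gamma_k$ and $J_k=[s_k/4,s_k]$. Define $\tau$ as the first time $s$ such that $s\in J_k$ and $X_s=a_k\sqrt s$ for some $k\in\mathcal K$. Since $N_s$ is an integer, the possible values of $\tau$ form a deterministic locally finite set. So $\tau$ is a stopping time. On $\{\tau\in J_k\}$ we have $g(\tau)\le\gamma_k\sqrt\tau$, and hence
\begin{equation}\label{eq:payoff}
\phi(\tau)-N_\tau=X_\tau-g(\tau)-R
\ge\frac{\sqrt{s_k}}{2\gamma_k}-R\ge\frac{\sqrt{s_k}}{4\gamma_k}.
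\end{equation}

\emph{Crossing under a tilted law.} Fix $k\in\mathcal K$ and
\[
\eta\in H_k:=\Big[\frac{5a_k}{4\sqrt{s_k}},\ \frac{7a_k}{4\sqrt{s_k}}\Big].
\]
We claim that $\PP_\eta(\tau\in J_k)\ge1/2$. Under $\PP_\eta$, the variable $X_s$ has mean $(1-e^{-\eta})s$ and variance at most $s$. At $s_k/4$ its mean is at most $\frac7{16}a_k\sqrt{s_k}$, while the boundary equals $\frac12a_k\sqrt{s_k}$. At $s_k$ its mean is at least $\frac98a_k\sqrt{s_k}$ for large $k_0$, while the boundary equals $a_k\sqrt{s_k}$. By Chebyshev's inequality, with probability $1-O(a_k^{-2})$ the process starts $J_k$ below the boundary and ends it above. It has no upward jumps, so it then meets the boundary in $J_k$.

Stopping in an earlier window $J_j$ requires $X_s\ge\frac12\sqrt{s_j\ln s_j}$ for some $s\le s_j$. We have $\eta\le4\sqrt{(\ln s_k)/s_k}$ and $k/j\le2^{k-j}$. The mean of $X_s$ up to time $s_j$ is therefore at most
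\[
\eta s_j\le4\sqrt{s_j\ln s_j}\,\sqrt{(k/j)\,512^{\,j-k}}\le\tfrac14\sqrt{s_j\ln s_j}.
\]
The centered process $Y_s=e^{-\eta}s-N_s$ is a martingale. By \eqref{eq:psi}, it satisfies $\E_\eta e^{\theta Y_s}\le e^{\theta^2s/2}$ for $\theta\ge0$. Doob's inequality gives
\[
\PP_\eta\Big(\sup_{s\le s_j}Y_s\ge\tfrac14\sqrt{s_j\ln s_j}\Big)\le s_j^{-1/32}.
\]
The sum of these bounds over $j\ge k_0$ tends to zero as $k_0\to\infty$. This proves the claim.

\emph{Crossing under the original law.} Integrate \eqref{eq:tilt} over $\eta\in H_k$. On $\{\tau\in J_k\}$, we have $\eta^3\tau\le1$ for large $k_0$. By \eqref{eq:psi},
\[
\int_{H_k}Z_\tau^\eta\,d\eta
\le e^{1/6}\int_{\mathbb R}e^{\eta X_\tau-\eta^2\tau/2}\,d\eta
=e^{1/6}\sqrt{2\pi/\tau}\;e^{a_k^2/2}
\le\frac{C}{\sqrt{s_k}}\,e^{\gamma_k^2/2},
\]
where $C$ is an absolute constant, because $\tau\ge s_k/4$ and $a_k^2\le\gamma_k^2+3$. The interval $H_k$ has length at least $\gamma_k/(2\sqrt{s_k})$. The claim therefore implies
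\[
\PP(\tau\in J_k)\ge\frac{\gamma_k}{4C}\,e^{-\gamma_k^2/2}.
\]
Together with \eqref{eq:diverge} and \eqref{eq:payoff}, this gives $\E[\phi(\tau)-N_\tau;\tau\le S]\to\infty$ as $S\to\infty$. Finally, $1\ge\PP(\tau>S)\ge\PP(N_1>S)>0$. Lemma~\ref{lem:lower} shows that the price is infinite.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonconcave}}\label{app:nonconcave}

\begin{proof}[Proof of part (a)]
Let $T=2n$ and $p_i=(\lambda/3)^{n+1-i}$. Then $\sum_{j<i}p_j<\lambda p_i$ and $\sum_ip_i\le1/2$. Round $2i-1$ refills the store and has utility $(x-1+p_i)^+$. Round $2i$ has no replenishment and has utility $x$. Allocating only in even rounds earns $n$, while \greedy earns $p_i$ in round $2i-1$.

We show by induction that a policy with the stated guarantee earns at most $p_i$ in the $i$-th pair of rounds, almost surely. Before that pair it has earned less than $\lambda p_i$. The input could have zero utilities after round $2i-1$, so the policy must earn a positive amount in that round. It therefore allocates some $x>1-p_i$. Its utility in the pair is at most $(x-1+p_i)+(1-x)=p_i$.
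\end{proof}

\begin{proof}[Proof of part (b)]
To \emph{follow} a policy means to take its decision, clipped coordinatewise to the available budget. As in~\cite[Theorem~4.1]{YLIR}, consider the deficit $\sum_m(b_m-z_m)^+\in[0,1]$ between that policy's stock $b$ and our stock $z$. Replenishment does not increase the deficit. An allocation decreases it by the amount clipped, which bounds the utility lost in that round. The deficit starts at zero and rises by at most one when we switch policies. Hence the total loss from clipping is at most the number of switches.

Put
\[
\ell=\sqrt\lambda,\qquad\kappa=\frac{1-\ell}{2\ell},\qquad
\theta=\frac1{1+\kappa}=\frac{2\ell}{1+\ell},\qquad d_t=\ell F_t^\dagger-\tilde F_t.
\]
Let $h(d)=d$ for $d\ge0$ and $h(d)=(e^{\kappa d}-1)/\kappa$ for $d\le0$. This function is convex, and $h'(d)=\min\{1,e^{\kappa d}\}$. After simulating round $t$, we follow the baseline with probability $q_t=\theta h'(d_t)$ and the ML policy otherwise. We compare $q_t$ with a single uniform random variable drawn at the start. The expected number of switches is then at most $\sum_{t=1}^T|q_t-q_{t-1}|$, where $q_0=\theta$.

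Let $u_t^\dagger,\tilde u_t\ge0$ be the utilities of the two policies in round $t$. Convexity gives
\[
q_t(\ell u_t^\dagger-\tilde u_t)\ge\theta\big(h(d_t)-h(d_{t-1})\big).
\]
Also $q_{t-1}\ge q_te^{-\kappa\ell u_t^\dagger}$, so $2(q_t-q_{t-1})^+\le(1-\ell)q_tu_t^\dagger$. Using $\sum_t|q_t-q_{t-1}|=2\sum_t(q_t-q_{t-1})^++q_0-q_T$, we get
\[
\E F_T\ge\tilde F_T+\sum_tq_t(u_t^\dagger-\tilde u_t)-\sum_t|q_t-q_{t-1}|
\ge\tilde F_T+\theta\big(h(d_T)+h'(d_T)-1\big).
\]
If $d_T\le0$, the right side equals $\tilde F_T+h(d_T)$, which is at least $\max\{\ell F_T^\dagger,\tilde F_T-1/\kappa\}$. If $d_T\ge0$, it equals $\tilde F_T+\theta d_T$, which is at least $\max\{\theta\ell F_T^\dagger,\tilde F_T\}$. The result follows from $\ell\ge\theta\ell\ge\lambda$ and $1/\kappa=2\ell(1+\ell)/(1-\lambda)\le4/(1-\lambda)$.
\end{proof}

\end{document}
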